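# The Memory Requirement of Service Curve Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that arbitrary service curves can be guaranteed at a link with an amount of state that does not depend on the curves. For $n$ flows, a variant of Service Curve Earliest Deadline First (SCED) scheduling, based on one counter per pair of flows, meets all SCED deadlines under the unchanged schedulability condition. With unit-size packets and busy periods of at most $T$ slots, it uses $\binom n2\log_2T+O(n^2+n\log T)$ bits of writable memory. For some service curves, every deterministic scheduler needs $\binom n2\log_2\frac{T}{4n^3}$ bits. If a fraction $\varepsilon$ of the link is left unallocated, $O(\varepsilon^{-1}\log T)$ bits per flow suffice. For small $\varepsilon$ and $\varepsilon^{-1}\log_2T\le n\le T^{1/4}$, this is optimal up to a factor $O(\log(1/\varepsilon))$.

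## I. Introduction

Service Curve Earliest Deadline First (SCED) [1] converts a specification of service into a schedule. Each flow is given a service curve, the curve determines a deadline for each packet, and the link sends the most urgent packet. At a fixed-rate link with unit-size packets, SCED guarantees every set of curves that can be guaranteed at all.

Implementations do not have this generality. A deadline is a max-plus convolution of the service curve with all earlier arrivals of the flow, and it reduces to a short recursion only for special curves. Recursions are known for curves that are concave and piecewise linear after an initial latency [1], [2]. Liebeherr [3] derived recursions directly in the max-plus algebra and showed that latency-rate curves and a class of piecewise linear curves require little state. The HFSC scheduler [4] admits curves with two linear pieces. The demand bound server for real-time systems [5] is implemented for shifted periodic curves and their compositions. For general curves, existing methods maintain an entire function for each flow. This includes the recent dual-curve services of Xu and Andersland [6]. Lower bounds have been proved for the computation time of fair schedulers [7], but we know of none for the memory needed to guarantee service curves.

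In this paper, we show that the restriction to special curves is unnecessary, and we determine how much memory general curves require. A scheduler can meet the SCED deadlines without computing them. The standard analysis of earliest-deadline scheduling [8], [3] looks back to the last transmission of a less urgent packet. We observe that this transmission is always the *most recent transmission of some flow*. The convolution therefore needs to be evaluated at only $n+1$ points, which are shared by all flows.

To state the results, consider $n$ flows with unit-size packets and busy periods of at most $T$ slots. A *word* has $\lceil\log_2(T+1)\rceil$ bits. The curves are read-only data and are not counted as memory.

- Every schedulable set of curves can be guaranteed with $\binom n2+3n$ words and $O(n^2)$ single-bit flags, using $O(n)$ operations per packet and no per-packet timestamps (Theorem 1). For two flows this is $O(\log T)$ bits, whereas reproducing the SCED order can require $\Omega(T)$ bits (Lemma 1).
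- For some schedulable curves, every deterministic scheduler needs $\binom n2\log_2\frac{T}{4n^3}$ bits, even if it can read the arrival times of all queued packets (Theorem 2).
- If the curves leave a fraction $\varepsilon$ of the link unallocated, $O(1/\varepsilon)$ words per flow suffice (Theorem 3). For small $\varepsilon$ and $\varepsilon^{-1}\log_2T\le n\le T^{1/4}$, some curves require $\Omega\bigl(1/(\varepsilon\log(1/\varepsilon))\bigr)$ words per flow (Theorem 4).

In particular, with any fixed fraction of spare capacity, an arbitrary service curve takes a constant number of words per flow, as does a rate guarantee under VirtualClock [9].

Sec. II defines the model. Sec. III describes the scheduler, and Sec. IV proves its schedulability condition. Sec. V gives the matching lower bound. Sec. VI treats links with spare capacity. Sec. VII extends the scheduler of Sec. III to variable packet sizes and link rates.

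## II. Service Curves and Scheduler Memory

Until Sec. VII, time is integer-valued and may be negative. Slot $t$ is the interval $[t,t+1)$. In this slot the link can send one packet that arrived at or before $t$, and the packet departs at time $t+1$. There are $n\ge2$ flows, and the packets of each flow are sent in order of arrival. Since schedulers are causal, it suffices to consider inputs with finitely many packets. We write $[x]^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator.

Let $a_j(k)$ be the arrival time of packet $k$ of flow $j$. Let $A_j(t)$ count the arrivals of flow $j$ strictly before $t$, and $D_j(t)$ its transmissions in slots before $t$. Flow $j$ is *empty at $t$* if $A_j(t)=D_j(t)$. A *busy period* of a work-conserving link starts with an arrival at a time when all flows are empty, and ends at the next time when all flows are empty. Busy periods depend only on the input.

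A service curve is a non-decreasing function $S_j:\mathbb N_0\to\mathbb N_0$ with $S_j(0)=0$. It is *guaranteed* if, for all $t$,
$$D_j(t)\ \ge\ A_j\otimes S_j(t)=\min_{s\le t}\{A_j(s)+S_j(t-s)\}. \tag{1}$$
Since $A_j$ is constant between arrivals, the minimum is attained at $s=t$ or at an arrival time.

The corresponding max-plus curve is $\gamma_j(x)=\min\{t: S_j(t)\ge x\}$, with $\min\emptyset=\infty$. The SCED deadline of packet $k$ is
$$d\ell_j(k)=\max_{1\le\kappa\le k}\{a_j(\kappa)+\gamma_j(k-\kappa+1)\}, \tag{2}$$
which is non-decreasing in $k$.

We have $A_j\otimes S_j(t)\ge k$ if and only if $t\ge d\ell_j(k)$. For one direction, take $s=t$ and then $s=a_j(\kappa)$ in (1). For the other, note that $A_j(s)=\kappa-1$ implies $s\le a_j(\kappa)$. Hence $S_j$ is guaranteed exactly when every packet of the flow departs by its deadline. The curves can be guaranteed on all inputs if and only if [1]
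$$\sum_{j=1}^nS_j(t)\le t\qquad\text{for all }t\ge0. \tag{3}$$

A *scheduler with $\mu$ bits of memory* is a deterministic rule with at most $2^\mu$ memory states. In each slot it sees its state, the current time, and the *queue contents*, meaning the arrival times of all waiting packets of each flow. It then serves a flow or idles, and chooses its next state. The rule may depend on the curves in any way, and its computation time is unrestricted. Any other data attached to packets counts as memory. This generous model strengthens the lower bounds. Our own schedulers only test which queues are empty.

For $T\ge2$ and $0\le\varepsilon<1$, let $\mathsf M(n,T,\varepsilon)$ be the least $\mu$ with the following property. Whenever
$$\sum_{j=1}^nS_j(t)\le(1-\varepsilon)t\qquad\text{for all }t\ge0, \tag{4}$$
some scheduler with $\mu$ bits guarantees the curves on all inputs whose busy periods have at most $T$ slots.

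SCED itself can need memory proportional to $T$.

**Lemma 1.** *There are two curves satisfying (4) with $\varepsilon=1/4$ for which reproducing the transmission order of SCED, on all inputs with at most $T$ packets, requires at least $\lfloor T/7\rfloor$ bits.*

*Proof.* Assume $b=\lfloor T/7\rfloor\ge1$. Set $\gamma_1(x)=4b\lceil x/b\rceil$ and $\gamma_2(x)=8b+2[x-3b]^+$, so that $S_1(t)\le t/4$ and $S_2(t)\le t/2$. Flow 2 receives $5b$ packets at time $0$. Flow 1 receives single packets at odd times $0<\tau_1<\dots<\tau_b<4b$, and $b$ more packets at time $4b$.

The first $b$ packets of flow 1 have deadlines below $8b$ and are sent on arrival. The queue contents at time $4b$ therefore do not depend on the $\tau_k$. By (2), the remaining deadlines are $8b+\tau_1,\dots,8b+\tau_b$ for flow 1 and $8b+2,8b+4,\dots,12b$ for flow 2. The subsequent transmission order reveals all $\tau_k$. Thus $\binom{2b}{b}\ge2^b$ different states occur at time $4b$. ∎

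## III. SCED with Reference Times

Our schedulers give each packet a *tag* when it reaches the head of its queue. Within a busy period, the tags of a flow are non-decreasing. Whenever packets are waiting, the link sends a head packet with the smallest tag, breaking ties arbitrarily. We call such a scheduler a *tag scheduler*. At any given time, it first records the departure, then admits arrivals, then tags new head packets, and finally selects a packet.

We use up to $n+1$ *reference times*:

- $r_0$ is the start of the current busy period.
- $r_i$ is the time of the latest departure of flow $i$, for each flow $i$ that has been served in this busy period.

For each reference time $r_i$ and flow $j$, a flag records whether $j$ was empty at $r_i$. A counter $c_{ij}$ holds the number of packets of flow $j$ sent since $r_i$. When packet $k$ of flow $j$ reaches the head of its queue, it receives the tag
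$$\theta_j(k)=\max\Bigl\{\theta_j(k-1),\ \max_{i:\ j\text{ was empty at }r_i}\bigl[r_i+\gamma_j(c_{ij}+1)\bigr]\Bigr\}. \tag{5}$$
The first term is omitted for the first packet of the flow in a busy period. The index $i=0$ always qualifies. We call this scheduler *reference-time SCED*.

**State.** If flow $i$ was served more recently than flow $j$, then $c_{ij}=0$. One register per unordered pair therefore holds both $c_{ij}$ and $c_{ji}$, and the reference times tell which of the two it represents. When a packet of flow $j$ departs, the register of $\{i,j\}$ is incremented if $j$ was already the more recently served of the two, and is set to 1 otherwise. Also, $c_{0j}$ is incremented, and $r_j$ and its $n$ flags are rewritten. At the start of a busy period, only the reference times, the tags, and the $c_{0j}$ need to be cleared.

**Word size.** Times are stored relative to $r_0$. If busy periods have at most $T$ slots, we lower tags above $r_0+T$ to $r_0+T$. A packet with this tag departs in time, since the busy period ends by then. Our arguments for a packet with a smaller tag $t$ use the tag formula only for tags that are at most $t$, and these are unaffected. We do not mention this truncation again.

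## IV. Schedulability Condition of Reference-Time SCED

The tags (5) can be much earlier than the deadlines (2). We show that they can still be met under condition (3).

### A. Preliminary Results

Parts (a) and (b) of the next lemma are the usual argument for earliest-deadline scheduling. Part (c) is what limits the state.

**Lemma 2.** *Suppose that under a tag scheduler a packet with tag $t$ departs at time $f$. Then there is a time $s<f$ in the same busy period such that:*

*(a) every slot in $[s,f)$ carries a packet with tag at most $t$;*

*(b) every flow served in $[s,f)$ is empty at $s$;*

*(c) for some fixed index $i$, we have $r_i=s$ throughout $[s,f)$.*

*Proof.* Let $s$ be the earliest time in the busy period for which (a) holds. If $s$ is the start of the busy period, then (b) holds, and (c) holds with $i=0$.

Otherwise, slot $s-1$ carries a packet of some flow $i$ with a tag above $t$. Since tags are non-decreasing, flow $i$ is not served in $[s,f)$. This gives (c). If a flow $j\ne i$ is not empty at $s$, it had a head packet in slot $s-1$. That packet was not selected, so its tag also exceeds $t$, and flow $j$ is not served in $[s,f)$. This gives (b). ∎

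By (b), all packets sent in $[s,f)$ arrive, and are tagged, in $[s,f)$.

### B. Main Result

**Theorem 1.** *Reference-time SCED guarantees every set of service curves that satisfies (3). It uses $O(n)$ operations per packet, counting an evaluation of $\gamma_j$ as one operation. If busy periods have at most $T$ slots, its state consists of $\binom n2+3n$ words and $O(n^2)$ flags. Hence*
$$\mathsf M(n,T,0)\le\binom n2\log_2T+O(n^2+n\log T).$$

*Proof.* We first show that $\theta_j(k)\le d\ell_j(k)$. Consider a term of (5) with flow $j$ empty at $r_i$, and set $\kappa=D_j(r_i)+1$. Since $A_j(r_i)=D_j(r_i)$, we have $r_i\le a_j(\kappa)$. When packet $k$ is tagged, $c_{ij}+1=k-\kappa+1$. The term is therefore at most the corresponding term of (2). By induction, also $\theta_j(k-1)\le d\ell_j(k-1)\le d\ell_j(k)$.

It remains to show that a packet with a finite tag $t$ departs at a time $f\le t$. Take $s$ and $i$ from Lemma 2, and let $x_j$ be the number of packets of flow $j$ sent in $[s,f)$. Suppose $x_j\ge1$. When the last of these packets is tagged, we have $r_i=s$ and $c_{ij}=x_j-1$, and flow $j$ was empty at $r_i$. By (5) and Lemma 2(a),
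$$s+\gamma_j(x_j)\le t,$$
that is, $x_j\le S_j(t-s)$. Summing over the flows and using (3) gives
$$f-s=\sum_jx_j\le\sum_jS_j(t-s)\le t-s .$$

The words are the $\binom n2$ pair registers and, for each flow $j$, the values $r_j$ and $c_{0j}$ and the latest tag. The updates of Sec. III, the evaluation of (5), and the selection of the smallest tag each take $O(n)$ operations. ∎

Traffic envelopes can be absorbed into the curves. Suppose that $A_j(t)-A_j(s)\le E_j(t-s)$ for $s\le t$, where $E_j:\mathbb N_0\to\mathbb N_0$ is non-decreasing and $E_j(0)=0$. Then $A_j=A_j\otimes E_j$, so $A_j\otimes S_j=A_j\otimes(E_j\otimes S_j)$. This remains true if $S_j$ takes the value $\infty$.

**Corollary 1.** *If the flows conform to envelopes $E_j$ and $\sum_jE_j\otimes S_j(t)\le t$ for all $t\ge0$, then reference-time SCED with the curves $E_j\otimes S_j$ guarantees the curves $S_j$.*

For pure delay guarantees this is the exact schedulability condition of Earliest-Deadline-First [8]. It is thus attained for arbitrary envelopes without storing a timestamp with each packet.

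## V. A Lower Bound for All Schedulers

We now show that the pair registers cannot be avoided. The idea is to create nested intervals in which the link is fully committed, so that the scheduler's decisions are forced.

### A. Preliminary Results

**Lemma 3.** *Suppose the curves are guaranteed. Let $s<t$, and let $J$ be a set of flows with $A_j\otimes S_j(t)=A_j(s)+S_j(t-s)$ for all $j\in J$. Let $I$ be the number of slots in $[s,t)$ not used by flows in $J$. Then*
$$I+\sum_{j\in J}\bigl(A_j(s)-D_j(s)\bigr)+\sum_{j\in J}\bigl(D_j(t)-A_j\otimes S_j(t)\bigr)=t-s-\sum_{j\in J}S_j(t-s),$$
*and every term on the left is non-negative.*

*Proof.* Substitute $I=t-s-\sum_{j\in J}(D_j(t)-D_j(s))$. Non-negativity follows from $A_j\otimes S_j\le D_j\le A_j$. ∎

### B. Main Result

**Theorem 2.** *For $n\ge2$ and $T\ge4n^3$,*
$$\mathsf M(n,T,0)\ge\binom n2\log_2\frac{T}{4n^3}.$$

Together with Theorem 1, this gives $\mathsf M(n,T,0)=\Theta(n^2\log T)$ for $T\ge n^6$. If $n\to\infty$ and $\log T/\log n\to\infty$, then
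$$\mathsf M(n,T,0)=(1+o(1))\binom n2\log_2T.$$

*Proof.* Let $R=\lfloor T/(4n^3)\rfloor$ and $h=nR$. For $0\le k\le n$, set
$$u_k=kh,\qquad d_k=2nkh,\qquad v_k=d_k-u_k.$$
The intervals $[-u_k,v_k)$ are nested and have lengths $d_k$.

**Curves.** Define
$$S_j(t)=(2n-j+1)h\,\mathbf 1\{t\ge d_j\}+R\sum_{k=j}^{n-1}\sum_{i=1}^{n}\mathbf 1\{t\ge d_k+ih\}.$$
Then $S_j(d_k)=(2n+k+1-2j)h\le3nh$ for $j\le k$, and $S_j(d_k)=0$ for $j>k$. It follows that
$$\sum_{j\le k}S_j(d_k)=d_k. \tag{6}$$
For $d_k\le t<d_{k+1}$, each curve exceeds its value at $d_k$ by at most $R(t-d_k)/h=(t-d_k)/n$. All curves are constant from $d_n$ on. Hence (3) holds.

**Inputs.** Choose any numbers $x_{jk}\in\{0,\dots,R\}$ for $1\le j<k\le n$, and put $y_k=h-\sum_{j<k}x_{jk}\ge0$. At time $-u_k$, for $1\le k\le n$, each flow $j<k$ receives $x_{jk}$ packets, and flow $k$ receives $3nh+y_k$ packets. There are no other arrivals. The total is $n(3n+1)h\le4n^3R\le T$ packets.

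**Forced service.** We claim that, for $j\le k$,
$$A_j\otimes S_j(v_k)=A_j(-u_k)+S_j(d_k). \tag{7}$$
The right side is the term $s=-u_k$ in (1). We compare it with the other candidates, which are $s=-u_m$ for $m\ge j$, and $s=v_k$.

- For $m>k$, the argument of $S_j$ is $d_k+(m-k)h$. The curve is larger by $(m-k)R$, while $A_j$ is smaller by $\sum_{k<i\le m}x_{ji}\le(m-k)R$.
- For $j\le m<k$, the argument lies in $[d_{k-1}+nh,\,d_k]$. There $S_j$ is constant, because $j<k$. The value of $A_j$ is not smaller.
- For $s=v_k$, we have $A_j(v_k)\ge A_j(-u_k)+3nh\ge A_j(-u_k)+S_j(d_k)$.

This proves (7). Apply Lemma 3 to $[-u_k,v_k)$ and $J=\{1,\dots,k\}$. By (6), the right side is zero. So any scheduler that guarantees the curves gives every slot of $[-u_k,v_k)$ to flows $1,\dots,k$, and
$$D_j(-u_k)=A_j(-u_k),\qquad D_j(v_k)=A_j(-u_k)+S_j(d_k)\qquad(j\le k). \tag{8}$$

**Counting states.** Consider the $h$ slots of $[-u_k,-u_{k-1})$. By (8), a flow $j<k$ is empty at both ends, so it uses exactly $x_{jk}$ of them. Flow $k$ uses the other $y_k$. It is empty at $-u_k$ and is not served in $[-u_{k-1},0)$. At time $0$, its queue therefore holds exactly $3nh$ packets, all with arrival time $-u_k$.

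Thus the queue contents at time $0$ do not depend on the $x_{jk}$. As there are no further arrivals, the memory state at time $0$ determines all later transmissions. By (8), these satisfy
$$D_j(v_k)-D_j(v_{k-1})=h-x_{jk}\qquad(j<k).$$
The state therefore determines every $x_{jk}$, and there are at least $(R+1)^{\binom n2}$ states. ∎

## VI. Links with Spare Capacity

The proof of Theorem 2 relies on a fully committed link. Under (4) with $\varepsilon>0$, a scheduler can round its record of the past, and the memory per flow need no longer grow with $n$.

### A. Upper Bound

We use dyadic grids that become coarser with age, as in sliding-window counting [10], [11]. We round both packet numbers and times to such grids, so that only their interleaving has to be stored.

Fix an integer $q\ge1$. For an integer $y\ge0$, let $G(y)$ consist of $0$ and all $x\in\{1,\dots,y\}$ with $y-x<2q\cdot2^{v(x)}$, where $2^{v(x)}$ is the largest power of two dividing $x$. For $0\le x\le y$, let $\lfloor x\rfloor_y$ be the largest element of $G(y)$ that is at most $x$.

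**Lemma 4.** *Let $0\le x\le y\le y'\le T$.*

*(a) $|G(y)|\le1+q(1+\log_2T)$.*

*(b) $G(y')\cap[0,y]\subseteq G(y)$, and $\lfloor x\rfloor_{y'}=\lfloor\lfloor x\rfloor_y\rfloor_{y'}$.*

*(c) $G(y)$ contains points $x^-\le x\le x^+$, each within distance $2(y-x)/q$ of $x$.*

*Proof.* Integers with $v(x)=v$ are spaced $2^{v+1}$ apart, so at most $q$ of them lie in $G(y)$. This gives (a). The inclusion in (b) follows from the definition and implies the identity.

For (c), if $y-x<2q$, then $x\in G(y)$. Otherwise choose $v$ with $q2^v\le y-x<2q2^v$. Round $x$ up to a multiple $x^+$ of $2^v$, and down to a multiple $x^-$ of $2^{v+1}$. Then $0\le y-x^+<2q2^v$ and $y-x^-<2q2^{v+1}$, so both lie in $G(y)$. Both are within $2^{v+1}\le2(y-x)/q$ of $x$. ∎

**Theorem 3.** *For $0<\varepsilon<1$, we have $\mathsf M(n,T,\varepsilon)=O(n\,\varepsilon^{-1}\log T)$.*

*Proof.* Set $q=\lceil4/\varepsilon\rceil$ and $\eta=2/q\le\varepsilon/2$. Count time and packet numbers from the start of the busy period. Let $e_j(k)$ be the last time at or before $a_j(k)$ at which flow $j$ is empty. If packet $k$ reaches the head of its queue at time $\tau$, then $e_j(k)=\tau$ if the flow is empty at $\tau$, and $e_j(k)=e_j(k-1)$ otherwise. We use the tag scheduler with
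$$\theta_j(k)=\max\Bigl\{\theta_j(k-1),\ \max_{\kappa\in G(k),\ \kappa\ge1}\bigl[\lfloor e_j(\kappa)\rfloor_\tau+\gamma_j(k-\kappa+1)\bigr]\Bigr\}, \tag{9}$$
omitting the first term for $k=1$.

**State.** For its most recently tagged packet, a flow stores $k$, $\tau$, $e_j(k)$, $\theta_j(k)$, and whether the packet has departed. It also stores the map $\kappa\mapsto\lfloor e_j(\kappa)\rfloor_\tau$ from $G(k)\setminus\{0\}$ to $G(\tau)$. The two grids are determined by $k$ and $\tau$. The map is non-decreasing, so it can be encoded with $|G(k)|+|G(\tau)|=O(\varepsilon^{-1}\log T)$ bits. By Lemma 4(b), the map for packet $k+1$ can be computed from the stored map and $e_j(k+1)$.

**Guarantee.** Since $\lfloor e_j(\kappa)\rfloor_\tau\le a_j(\kappa)$, no tag exceeds the SCED deadline. Suppose a packet with tag $t$ departs at a time $f>t$. Take $s$ from Lemma 2, put $F=f-s$, and let $x_j$ count the packets of flow $j$ sent in $[s,f)$.

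If $x_j\ge1$, these packets are numbered $k-x_j+1,\dots,k$ for some $k$, and packet $k$ is tagged at a time $\tau\in[s,f)$. By Lemma 4(c), one of these numbers $\kappa$ lies in $G(k)$ and satisfies $k-\kappa+1\ge(1-\eta)x_j$. Since flow $j$ is empty at $s$, we have $e_j(\kappa)\ge s$. Lemma 4(c) then gives $\lfloor e_j(\kappa)\rfloor_\tau\ge s-\lfloor\eta F\rfloor$. As $\theta_j(k)\le t$, (9) implies
$$(1-\eta)x_j\le S_j\bigl(t-s+\lfloor\eta F\rfloor\bigr).$$
Summing over $j$, and using (4) and $t-s<F$, we obtain $1-\eta\le(1-\varepsilon)(1+\eta)$. This contradicts $0<\eta\le\varepsilon/2$. ∎

### B. Lower Bound

We again use nested intervals, but now need nearly $1/\varepsilon$ of them on each time scale. The difficulty is to make each interval reveal its own part of the input, using a curve of bounded slope. The next lemma provides for this. It adapts Behrend's use of sums of squared digits [12] to a number system with doubly exponential radices.

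**Lemma 5.** *For every integer $N\ge16$ there are a set $X\subseteq\{0,\dots,N-1\}$ with $|X|\ge N/(128\log_2N)$ and an integer-valued function $g:X\to[-N/2,0]$ such that, for all $x,y,z\in X$,*
$$g(x)+g(y)-2g(z)+\mathbf 1\{x\ne y\}\le3\,|x+y-2z|.$$

*Proof.* For $i\ge1$, let $B_i=2^{2^i+i+1}$ and $\beta_i=B_{i+1}/B_i=2^{-i}B_i$. Note that $B_1=16$ and $\beta_i^2=2\beta_{i+1}$. Let $Y$ be the set of finite sums $y=\sum_iy_iB_i$ with integer digits $0\le y_i<(1-2^{-i})\beta_i$. Put $\psi(y)=\sum_iy_i^2$.

Let $y\ne y'$ be in $Y$, let $i$ be the highest position where they differ, and set $\Delta=|y_i-y_i'|$. In either number, the lower positions contribute between $0$ and $(1-2^{1-i})B_i$. Thus $|y-y'|\ge\Delta2^{1-i}B_i=2\Delta\beta_i$, and
$$|\psi(y)-\psi(y')|\le2\Delta\beta_i+\sum_{l<i}\beta_l^2\le2\Delta\beta_i+4\beta_i\le3|y-y'|. \tag{10}$$

Let $X$ consist of the $x\in Y$ with $x<N$ and $x_i<(1-2^{-i})\beta_i/2$ for all $i$. Set $g=-2\psi$. Since $x_i\le B_i/4$, we have $\psi(x)\le x/4$, which gives the range of $g$. Two elements of $X$ add without carries to an element of $Y$. Hence
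$$g(x)+g(y)-2g(z)+\sum_i(x_i-y_i)^2=\psi(2z)-\psi(x+y),$$
and the claimed inequality follows from (10).

To count $X$, choose $i$ with $B_i\le N<B_{i+1}$. Digit $i$ can take any value below $\min\{\beta_i/4,\lfloor N/B_i\rfloor\}$, which gives at least $N/(4B_i)$ values. Since $\prod_{l\ge1}(1-2^{-l})>1/4$, the lower digits can be chosen in
$$\prod_{l<i}(1-2^{-l})\beta_l/2\ \ge\ 2^{-i}B_i/32$$
ways. The bound on $|X|$ follows from $2^i\le\log_2N$. ∎

**Theorem 4.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^{-1}\log_2T\le n\le T^{1/4}$,*
$$\mathsf M(n,T,\varepsilon)\ge\frac{c\,n\log T}{\varepsilon\log(1/\varepsilon)}.$$

*Proof.* Assume $\varepsilon\le2^{-14}$, and set
$$N=\Bigl\lfloor\frac1{1024\,\varepsilon}\Bigr\rfloor,\qquad p=\lceil n/2\rceil,\qquad L=\Bigl\lfloor\tfrac14\log_2T\Bigr\rfloor .$$
Take $X$ and $g$ from Lemma 5. List the $K=L|X|$ distinct numbers $4w(3N+x)$, with $w\in\{1,4,\dots,4^{L-1}\}$ and $x\in X$, in increasing order as $U_k=4w_k(3N+x_k)$. Put $g_k=w_kg(x_k)$ and $U_0=w_0=g_0=0$.

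For $1\le k\le K$ and $0\le m,l\le K$, we claim that
$$g_k+g_m-2g_l+w_k\mathbf 1\{m\ne k\}\le|U_k+U_m-2U_l|. \tag{11}$$
If $w_k=w_m=w_l$, this follows from Lemma 5. Otherwise let $w$ be the largest of these three weights. An index with weight $w$ has its $U$-value in $[12Nw,16Nw)$, and an index with smaller weight has it in $[0,4Nw)$. Whether $w_l=w$ or $w_l<w$, the right side of (11) is then at least $4Nw$. The left side is at most $(N+1)w$.

**Curves.** Let $V_k=U_k+g_k\ge0$, $u_k=4pU_k$, and $d_k=2u_k$. Each of $p$ *probe* flows has the curve
$$P(t)=\min_{0\le l\le K}\Bigl\{2V_l+\Bigl\lfloor\frac{[t-d_l]^+}{2p}\Bigr\rfloor\Bigr\}.$$
This function is non-decreasing, and $P(0)=0$. At $t=u_k+u_m$, term $l$ equals $2g_l+U_k+U_m+|U_k+U_m-2U_l|$. So (11) gives, for $k\ge1$,
$$P(d_k)=2V_k,\qquad P(u_k+u_m)\ge V_k+V_m+w_k\quad(m\ne k). \tag{12}$$
Taking $m=k-1$ and using the monotonicity of $P$, we get
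$$V_k-V_{k-1}\ge w_k. \tag{13}$$
Also, by the definition of $P$,
$$pP(t)\le pP(d_k)+(t-d_k)/2\qquad(t\ge d_k,\ 0\le k\le K). \tag{14}$$

We add $K$ *blocking* flows with curves $b_k\mathbf 1\{t\ge d_k\}$, where
$$b_1+\dots+b_k=\lfloor(1-\varepsilon)d_k\rfloor-pP(d_k).$$
By (14), the right side is non-decreasing in $k$, so $b_k\ge0$. Condition (4) holds at each $d_k$ by construction, and at all other times by (14). Since $K\le LN\le n/4096$, we have used at most $n$ flows. Any remaining flows have zero curves and no arrivals.

**Inputs.** Choose bits $\xi_{jk}$ for $1\le j\le p$ and $1\le k\le K$. Blocking flow $k$ receives $b_k$ packets at time $-u_k$. Probe $j$ receives bursts at the times $-u_K,\dots,-u_1$, such that its arrivals in $[-u_k,0)$ total $V_k-w_k\xi_{jk}$. By (13), the burst sizes are non-negative. At time $0$, every probe receives $2V_K$ more packets. The total number of packets is at most
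$$3pV_K+d_K\le2d_K\le64Np\,4^L\le n^2\sqrt T\le T .$$

**Forced service.** For probe $j$, consider the terms of (1) at $t=u_k$, less $A_j(0)$. By (12), the term $s=-u_k$ equals $V_k+w_k\xi_{jk}$, and each term $s=-u_m$ with $0\le m\le K$, $m\ne k$, is at least $V_k+w_k$. The term $s=u_k$ is $2V_K\ge V_k+w_k$. Hence
$$A_j\otimes P(u_k)=A_j(-u_k)+P(d_k)=A_j(0)+V_k+w_k\xi_{jk}. \tag{15}$$
A blocking flow $l\le k$ has no arrivals before $-u_k$, and all of its $b_l$ packets are due by $u_k$. So Lemma 3 applies to $[-u_k,u_k)$, with $J$ consisting of the probes and blocking flows $1,\dots,k$. Since $p\ge8$, the right side in Lemma 3 is at most
$$\varepsilon d_k+1\le128\,\varepsilon Np\,w_k+1\le pw_k/4. \tag{16}$$

**Counting states.** Put $z_{jk}=D_j(u_k)-A_j\otimes P(u_k)\ge0$. By (15), the backlog of probe $j$ at $u_k$ is $2V_K-V_k-w_k\xi_{jk}-z_{jk}$. Guess that $\xi_{jk}=1$ exactly when this backlog is at most $2V_K-V_k-w_k$. A wrong guess requires $z_{jk}\ge w_k$. By Lemma 3 and (16), at most $pK/4$ of the $pK$ guesses are wrong.

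The arrivals from time $0$ on do not depend on $\xi$. All guesses are therefore determined by the memory state and the queue contents just before the arrivals at time $0$. By the entropy bound on the size of a Hamming ball, one such pair is consistent with at most $2^{0.82pK}$ choices of $\xi$.

It remains to count these queue contents. Since $w_1=1$, Lemma 3 and (16) with $k=1$ show that at most $p/4$ queued probe packets arrived before $-u_1$. Each has one of at most $pK\le T$ combinations of flow and arrival time. The arrival time of any other queued packet is determined by its flow. So there are at most $(T+1)^{2n}$ queue contents, and a scheduler with $\mu$ bits satisfies
$$\mu\ge0.18\,pK-2n\log_2(T+1).$$
Since $pK\ge\frac n2\cdot\frac{\log_2T}{8}\cdot\frac{N}{128\log_2N}$, the claim follows for sufficiently small $\varepsilon_0$. ∎

## VII. Packetized Systems

Reference-time SCED does not depend on slots or equal packet sizes. Let time be continuous, and let packets have sizes of at most $\ell_{\max}$. As in [3], the link is work-conserving and non-preemptive, and has a strict service curve $C$. That is, it sends at least $C(t-s)$ bits in every backlogged interval $(s,t]$. We assume that $C$ is unbounded.

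Service curves are now real-valued, with $\gamma_j(x)=\inf\{t\ge0:S_j(t)\ge x\}$. Let $L_j(k)$ be the total size of the first $k$ packets of flow $j$. The packet-level SCED deadline is the deadline of the last bit of the packet,
$$d\ell_j(k)=\inf\{t:A_j\otimes S_j(t)\ge L_j(k)\}=\max_{1\le\kappa\le k}\bigl\{a_j(\kappa)+\gamma_j\bigl(L_j(k)-L_j(\kappa-1)\bigr)\bigr\}. \tag{17}$$

We make three changes to the scheduler of Sec. III.

- For $i\ge1$, the reference time $r_i$ is the *start* of the latest transmission of flow $i$.
- Flow $j$ counts as empty at $r_i$ if it had no packet in the system when that transmission was selected. All flows count as empty at $r_0$.
- The counters count bits, and a head packet of size $\ell$ is tagged with $\gamma_j(c_{ij}+\ell)$ in place of $\gamma_j(c_{ij}+1)$ in (5).

One register per pair of flows still suffices.

**Theorem 5.** *If $\sum_jS_j(t)\le[C(t)-\ell_{\max}]^+$ for all $t\ge0$, then under reference-time SCED every packet departs by its deadline (17).*

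As in Corollary 1, flows with envelopes $E_j$ can be scheduled with the curves $E_j\otimes S_j$, which leaves (17) unchanged. The condition then coincides with that of [3, Theorem 1].

*Proof.* Suppose flow $j$ was empty at $r_i$, and let $\kappa$ be its first packet that had not departed by $r_i$. Then $r_i\le a_j(\kappa)$. When packet $k$ is tagged, $c_{ij}+\ell=L_j(k)-L_j(\kappa-1)$. As before, no tag exceeds the deadline.

Suppose a packet with tag $t$ departs at a time $f>t$. Take the maximal run of consecutive transmissions in its busy period that ends with this packet and has all tags at most $t$. Let $s$ be the start of the preceding transmission in the busy period, or the start of the busy period if there is none.

In the first case, the packet selected at $s$ has a tag above $t$, and so does every other head packet present. None of their flows is served in the run. In both cases, therefore, $s$ remains a reference time until $f$, and every flow served in the run was empty at $s$. If flow $j$ sends $x_j>0$ bits in the run, the tag of its last packet in the run gives $s+\gamma_j(x_j)\le t$.

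Choose $t'\in(t,f)$. Then $x_j\le S_j(t'-s)$ for all $j$. Since $\sum_jx_j>0$, the schedulability condition yields
$$\ell_{\max}+\sum_jx_j\le C(t'-s).$$
The run is unfinished at $t'$, so fewer than $\ell_{\max}+\sum_jx_j$ bits are sent in the backlogged interval $(s,t']$. This contradicts the strict service curve. ∎

## VIII. Conclusions

Evaluating the max-plus convolution only at the start of the busy period and at the latest transmission of each flow preserves the schedulability condition of SCED for arbitrary service curves. For unit-size packets, the resulting $\binom n2$ counters are optimal to leading order in the worst case over curves, when $n$ and $\log T/\log n$ are large. With a fraction $\varepsilon$ of spare capacity, $O(1/\varepsilon)$ words per flow suffice. We have not closed the gap of $\log(1/\varepsilon)$ between Theorems 3 and 4. It also remains open whether the $O(n)$ operations per packet of Theorem 1 can be reduced with the same memory.
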